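\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof that the finite horizon zero-sum impulse game with bounded coefficients has a value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Asri and Mazid stated that a zero-sum stochastic differential game between two impulse controllers, with costs that need not be monotone in time, has a value, characterized as the unique viscosity solution of a Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation. We give a short proof, without dynamic programming principle, when the drift and diffusion are bounded, with uniqueness among bounded uniformly continuous functions. We keep their assumptions on the gains and costs, except one which we weaken. The result extends to coefficients that grow only in directions orthogonal to the impulses. Some restriction on growth is necessary: under the general linear growth allowed in the original statement, we show by an example that both the existence of a value and uniqueness fail.
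\end{abstract}

\noindent{\bf AMS subject classifications}: 93E20, 49N25, 49L25, 49N70
\medskip

\noindent{\bf Keywords}: stochastic differential game, impulse control, quasi-variational inequality, viscosity solution, approximation scheme

\section{Introduction}

Two players shift a diffusion in $\R^n$. Player I applies impulses $\xi_m$ at times $\tau_m$, and player II applies impulses $\eta_l$ at times $\rho_l$. The impulses belong to convex cones $\cU$ and $\cV$, and player II has priority when the times coincide. For controls $u=(\tau_m,\xi_m)_m$ and $v=(\rho_l,\eta_l)_l$, the state is
\begin{equation}\label{state}
X_s=x+\int_t^s b(r,X_r)\,dr+\int_t^s\sigma(r,X_r)\,dW_r
+\sum_{\tau_m\le s}\xi_m\prod_{l\ge1}\ind_{\{\tau_m\ne\rho_l\}}+\sum_{\rho_l\le s}\eta_l .
\end{equation}
Player I maximizes, and player II minimizes,
\begin{equation}\label{gain}
\begin{split}
J(t,x,u,v)=\E\Big[\int_t^T f(s,X_s)\,ds&-\sum_{\tau_m\le T}c(\tau_m,\xi_m)\prod_{l\ge1}\ind_{\{\tau_m\ne\rho_l\}}\\
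&+\sum_{\rho_l\le T}\chi(\rho_l,\eta_l)+g(X_T)\Big].
\end{split}
\end{equation}
The question is whether the lower and upper values agree, and whether the HJBI equation determines them.

Cosso \cite{C} studied this game for bounded $b,\sigma$ and costs that decrease in time. El Asri and Mazid \cite{EM} dropped the monotonicity and allowed $b,\sigma$ to grow linearly. Both papers go through the regularity of the value functions, a dynamic programming principle and a doubling of variables. Perninge \cite{P1,P2} treats state dependent costs by truncation, discretization and reflected backward equations with jumps. His growth condition on the impulses excludes the translations in \eqref{state}. The numerical analysis in \cite{EZ} takes the comparison theorem of \cite{EM} as given.

Our aim is a short proof of the main result of \cite{EM} (Theorems 4 and 5 and Corollary 3 there). That result first needs a correction, because \emph{it is false as stated}. Proposition \ref{example} gives data satisfying all its assumptions for which the game has no value and the equation has two bounded Lipschitz solutions. The cause is a drift that is unbounded along the impulses. We therefore assume, as in \cite{C}, that $b$ and $\sigma$ are bounded. With this addition to the assumptions of \cite{EM}, we prove that the game has a value and that it is the only bounded uniformly continuous viscosity solution (Theorem \ref{main}). Linear growth in the directions orthogonal to the impulses can still be allowed (Corollary \ref{slab}).

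The proof rests on two observations. First, solve the game backwards on a time grid, with one player's costs slightly reduced. The reduction pays for the error made whenever that player acts, on or off the grid. So the scheme bounds \emph{both} values of the original game, and no impulses have to be counted. Second, the cost assumptions of \cite{C,EM} force $\sup\chi(t,\cdot)<\inf c(t,\cdot)$. This gap gives an elementary comparison theorem for approximate solutions, from which convergence of the schemes, existence of the value and uniqueness all follow. Beyond standard facts on diffusions, we quote only the comparison principle for a linear equation in a bounded cylinder.

Several ingredients are borrowed. Moving a near-maximum point by impulses until both obstacles are inactive is the idea of Yong \cite{Y} and Cosso \cite{C}. Time discretization of games goes back at least to \cite{FS}, and the deduction of convergence from comparison to \cite{BS}. A recursion that composes the two intervention operators appears in \cite{P2}. Scaling to make an impulse constraint strict is in the spirit of Ishii \cite{I}, and enclosing the values between two verifiable bounds is in the spirit of S\^irbu \cite{S}. The fixed point argument for delayed strategies is as in \cite{BCR,A}.

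Section 2 lists the assumptions, and Section 3 defines the game. In Section 4 we build the scheme and compare it with the values. Section 5 relates the scheme to the HJBI equation. Section 6 contains the comparison theorem and the main result. Section 7 deals with unbounded coefficients.

\section{Assumptions and formulation of the problem}

Fix $T>0$ and nonempty convex cones $\cU,\cV\subset\R^n$. We write $\|\cdot\|$ for the supremum norm and $V(t)$ for $V(t,\cdot)$. The intervention operators, denoted $H^c_{sup}$ and $H^\chi_{inf}$ in \cite{EM}, are
$$
M_t\varphi(x)=\sup_{\xi\in\cU}[\varphi(x+\xi)-c(t,\xi)],\qquad
N_t\varphi(x)=\inf_{\eta\in\cV}[\varphi(x+\eta)+\chi(t,\eta)].
$$
We put $MV(t)=M_tV(t)$ and $NV(t)=N_tV(t)$. The assumptions of \cite{EM} are the following.

\medskip
\noindent(\textbf{H1}) $b:[0,T]\times\R^n\to\R^n$ and $\sigma:[0,T]\times\R^n\to\R^{n\times d}$ are continuous, and Lipschitz in $x$ uniformly in $t$. In particular they grow at most linearly.

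\noindent(\textbf{H2}) $f$ and $g$ are bounded and uniformly continuous.

\noindent(\textbf{H3}) $c:[0,T]\times\cU\to\R$ and $\chi:[0,T]\times\cV\to\R$ are uniformly continuous, subadditive in the second variable, and bounded below by a constant $k>0$.

\noindent(\textbf{H4}) $M_Tg\le g\le N_Tg$.

\noindent(\textbf{H5}) In the game started at $t$, impulses occur only at rational times or at $t$ or $T$.

\noindent(\textbf{H6}) $\cV\subset\cU$, and for some $h:[0,T]\to(0,\infty)$ and all values of the arguments,
\begin{align}
\chi(t,\eta_1+\eta_2)&\le\chi(t,\eta_1)+\chi(t,\eta_2)-h(t),\notag\\
c(t,\xi_1+\eta+\xi_2)&\le c(t,\xi_1)-\chi(t,\eta)+c(t,\xi_2)-h(t).\label{mixed}
\end{align}

Everything below holds with or without (H5). We replace (H6) by a weaker condition, and we add (H7).

\medskip
\noindent(\textbf{H6}$'$) $\bar\chi(t):=\sup_{\eta}\chi(t,\eta)<\underline c(t):=\inf_\xi c(t,\xi)$ for every $t\in[0,T]$.

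\noindent(\textbf{H7}) $b$ and $\sigma$ are bounded.

\begin{rem}\label{gap}
Under (H3), (H6) implies (H6$'$). Indeed, bound the left side of \eqref{mixed} below by $\underline c(t)$ and minimize over $\xi_1,\xi_2$. This gives $\chi(t,\eta)\le\underline c(t)-h(t)$. Under (H3) and (H6$'$) the functions $\bar\chi$ and $\underline c$ are finite and continuous. Hence $\chi$ is bounded, and for some $\kappa>0$,
\begin{equation}\label{kappa}
c(t,\xi)\ge\bar\chi(t)+\kappa\qquad\text{for all }t,\xi .
\end{equation}
\end{rem}

\emph{Until the end of Section 6 we assume} (H1)--(H4), (H6$'$) \emph{and} (H7). With $\cL=\langle b,\nabla_x\rangle+\frac12\mathrm{tr}[\sigma\sigma^*\nabla_x^2]$, the HJBI equation is
\begin{equation}\label{HJBI}
\begin{cases}
\max\big\{\min[-\partial_tV-\cL V-f,\;V-MV],\;V-NV\big\}=0&\text{on }[0,T)\times\R^n,\\
V(T)=g.
\end{cases}
\end{equation}

\begin{defi}
A continuous function $V$ with $V(T)=g$ is a \emph{viscosity solution} of \eqref{HJBI} if, for every $\phi\in C^{1,2}$, the expression
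$$\max\big\{\min[-\partial_t\phi-\cL\phi-f,\;V-MV],\;V-NV\big\}$$
is $\le0$ at the local maxima, and $\ge0$ at the local minima, of $V-\phi$ in $[0,T)\times\R^n$.
\end{defi}

\section{The stochastic differential game problem}

\subsection{Setting of the problem}

Let $W$ be a $d$-dimensional Brownian motion with its completed filtration $(\mathcal F_s)$.

\begin{defi}
A \emph{control} $u\in\cU_{t,T}$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ with values in $[t,T]\cup\{\infty\}$ and $\mathcal F_{\tau_m}$-measurable actions $\xi_m\in\cU$, such that $\#\{m:\tau_m\le T\}$ is integrable. The set $\cV_{t,T}$ is defined likewise. Two controls \emph{agree before} a stopping time $\theta$ if, almost surely, they have the same impulses on $[t,\theta)$. A \emph{strategy} of player I is a map $\alpha:\cV_{t,T}\to\cU_{t,T}$ that preserves agreement before every $[t,T]$-valued stopping time. Strategies $\beta:\cU_{t,T}\to\cV_{t,T}$ of player II are defined likewise.
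\end{defi}

Equation \eqref{state} is solved from one action time to the next. Since $\chi$ is bounded, $J$ is well defined in $[-\infty,\infty)$. The lower and upper values are
$$
V^-(t,x)=\inf_\beta\sup_uJ(t,x,u,\beta(u)),\qquad V^+(t,x)=\sup_\alpha\inf_vJ(t,x,\alpha(v),v).
$$

\begin{rem}
In \cite{C,EM} a control is written as a step function, and agreement as equality almost everywhere. We read this as equality of the impulses, as in \cite{A,P2}, since a zero impulse changes $J$ without changing the step function. The proofs also work with $[t,\theta]$ in place of $[t,\theta)$.
\end{rem}

\subsection{Preliminary results}

Let $X^{t,x}$ be the solution of \eqref{state} without impulses. We use the standard estimates
\begin{align}
\E|X^{t,x}_s-X^{t,y}_s|&\le e^{C(s-t)}|x-y|,\label{lip}\\
\E\sup_{t\le r\le s}|X^{t,x}_r-x|^4&\le C(s-t)^2.\label{mom}
\end{align}
The constant in \eqref{mom} is independent of $x$ because of (H7). Set
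$$S_{t,s}\varphi(x)=\E\Big[\int_t^sf(r,X^{t,x}_r)\,dr+\varphi(X^{t,x}_s)\Big].$$
We need two classical facts, valid under (H1) and (H2), about the linear equation
\begin{equation}\label{lin}
-\partial_tU-\cL U-f=0.
\end{equation}

\noindent(\textbf{L1}) (Feynman--Kac.) If $\varphi$ is continuous with polynomial growth, then $(t,x)\mapsto S_{t,s}\varphi(x)$ is continuous on $[0,s]\times\R^n$ and is a viscosity solution of \eqref{lin} for $t<s$.

\noindent(\textbf{L2}) (\cite[Theorem 8.2 and Example 3.6]{CIL}.) Let $O$ be an open ball. Let $U_1,U_2\in C([t,s]\times\bar O)$ be a viscosity subsolution and supersolution of \eqref{lin} in $(t,s)\times O$. If $U_1(s)\le U_2(s)$, and $U_1\le\lambda\le U_2$ on $[t,s]\times\partial O$ for a constant $\lambda$, then $U_1\le U_2$.

\section{The value functions}

\subsection{A backward scheme}

Fix $\eps\in(0,\frac12]$ and a grid $0=t_0<\dots<t_q=T$ of mesh $\delta$ with rational interior points. The \emph{lower scheme} uses the costs $(c',\chi')=(c,(1-\eps)\chi)$, and the \emph{upper scheme} uses $(c',\chi')=((1-\eps)c,\chi)$. In either case let $M'_t,N'_t$ be the corresponding intervention operators. For bounded $\varphi:\R^n\to\R$ define
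$$\Pi_t\varphi=\psi\wedge N'_t\psi,\qquad\text{where }\psi=\varphi\vee M'_t\varphi .$$
Let $K_t$ be the set of bounded $\varphi$ with $M'_t\varphi\le\varphi\le N'_t\varphi$, that is,
\begin{equation}\label{K}
\varphi(x+\xi)-\varphi(x)\le c'(t,\xi),\qquad\varphi(x)-\varphi(x+\eta)\le\chi'(t,\eta)\qquad\text{for all }x,\xi,\eta.
\end{equation}

\begin{lem}\label{proj}
The map $\Pi_t$ takes values in $K_t$ and fixes each element of $K_t$. It is nonexpansive for $\|\cdot\|$, and increases neither the norm nor the modulus of continuity. Moreover,
\begin{equation}\label{between}
\varphi\wedge N'_t\varphi\le\Pi_t\varphi\le\varphi\vee M'_t\varphi .
\end{equation}
\end{lem}

\begin{proof}
Subadditivity gives $M'_tM'_t\varphi\le M'_t\varphi$, hence $M'_t\psi\le\psi$. In the same way $\Pi_t\varphi\le N'_t\Pi_t\varphi$. The first inequality of \eqref{K} passes from $\psi$ to each function $\psi(\cdot+\eta)+\chi'(t,\eta)$, and so to the infimum $\Pi_t\varphi$. Thus $\Pi_t\varphi\in K_t$. By its definition $\Pi_t$ is nonexpansive, commutes with translations and fixes the elements of $K_t$, among them $0$. This gives the claims on the norm and the modulus. Finally, \eqref{between} follows from $\psi\ge\varphi$ and $\Pi_t\varphi\le\psi$.
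\end{proof}

The scheme is the function $w$ on $[0,T]\times\R^n$ defined backwards by
\begin{equation}\label{scheme}
w(T)=(1-\eps)g,\qquad\varphi_i=\Pi_{t_i}w(t_i),\qquad w(t)=S_{t,t_i}\varphi_i\quad(t_{i-1}\le t<t_i).
\end{equation}
Thus $w(t_i-)=\varphi_i\in K_{t_i}$ and $\|w\|\le B:=\|g\|+T\|f\|$. By (H4), $w(T)\in K_T$, so $\varphi_q=w(T)$.

\begin{lem}\label{reg}
There is a nondecreasing function $\omega$ with $\omega(0+)=0$, independent of $\eps$ and of the grid, such that
$$|w(t,x)-w(s,y)|\le\omega(|t-s|+|x-y|+\delta).$$
\end{lem}

\begin{proof}
\textbf{Step 1.} If $f$ and $g$ are $\lambda$-Lipschitz in $x$, then \eqref{lip} and Lemma \ref{proj} show that $w(t)$ is $e^{CT}(1+T)\lambda$-Lipschitz. In general, approximate $f,g$ uniformly by such functions $\tilde f,\tilde g$. This changes $w$ by at most $\|g-\tilde g\|+T\|f-\tilde f\|$. So all the functions $w(t)$ and $\varphi_i$ have a common modulus of continuity in $x$.

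\textbf{Step 2.} Let $a\in(0,1)$. By Step 1 there is a mollifier $\varrho\ge0$, depending only on $a$, with $\|\varphi_i*\varrho-\varphi_i\|\le a$. Fix $i$ and put $\psi=(1-a)\varphi_i*\varrho$. Then $\|\psi-\varphi_i\|\le a(1+B)$, and It\^o's formula with (H7) gives $\|S_{t,s}\psi-\psi\|\le C_a(s-t)$.

The function $\psi$ satisfies \eqref{K} at time $t_i$ with a margin $ak/2$. By (H3) there is $r_a\in(0,a/C_a]$ such that $\psi\in K_t$, and so $\Pi_t\psi=\psi$, whenever $|t-t_i|\le r_a$. Since $S$ and $\Pi$ are nonexpansive, backward induction gives
$$\|w(t)-\psi\|\le\|\varphi_i-\psi\|+C_a(t_i-t)\le a(2+B)\qquad\text{for }t_i-r_a\le t<t_i .$$
If $i=q$, this also holds at $t=T$. Any two times with $|t-s|+\delta\le r_a$ lie in one of these intervals, and then $\|w(t)-w(s)\|\le2a(2+B)$.
\end{proof}

We enlarge $\omega$ so that it is also a modulus of continuity of $c$ and $\chi$ in time.

\subsection{Bounds for the value functions}

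Let $X$ be the state for given $(t,x,u,v)$. Put $\Delta_t=w(t,X_t)-w(t,x)$, and $\Delta_s=w(s,X_s)-w(s-,X_{s-})$ for $s>t$. These jumps vanish except at grid points and action times.

\begin{lem}\label{dynkin}
For every $[t,T]$-valued stopping time $\theta$,
$$\E\Big[\int_t^\theta f(s,X_s)\,ds+w(\theta,X_\theta)\Big]=w(t,x)+\E\sum_{t\le s\le\theta}\Delta_s .$$
\end{lem}

\begin{proof}
Let $\theta_0=t$, and let $\theta_{p+1}$ be the first grid point or action time after $\theta_p$, capped at $\theta$. On $[\theta_p,\theta_{p+1})$ the state is an uncontrolled diffusion and $w(s)=S_{s,t_i}\varphi_i$ for a single index $i$. By the strong Markov property and optional stopping, the increment of $w(s,X_s)+\int_t^sf$ from $\theta_p$ to $\theta_{p+1}-$ has mean zero on $\{\theta_p<\theta\}$. We may sum over $p$, since the increments are bounded and the number of nonzero ones is integrable.
\end{proof}

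\begin{pro}\label{verif}
Suppose that $3\omega(2\delta)\le\eps k$. Then $V^\pm\ge w-\eps(1+B)$ for the lower scheme, and $V^\pm\le w+\eps(1+B)$ for the upper scheme.
\end{pro}

\begin{proof}
Consider the lower scheme and fix $(t,x)$.

\textbf{Step 1.} We define a strategy $\alpha$. Player I acts only at grid points $t_i>t$, according to $y=X_{t_i-}$. If $w(t_i,y)\ge\varphi_i(y)$, he does nothing. Otherwise he plays the first $\xi$, in a fixed dense sequence of $\cU$, such that
$$w(t_i,y+\xi)-c(t_i,\xi)>\varphi_i(y)-\eps/q .$$
Such a $\xi$ exists by \eqref{between}, and it is a Borel function of $y$. By pathwise uniqueness,
\begin{equation}\label{delay}
v,v'\text{ agree before }\theta\ \Longrightarrow\ \alpha(v),\alpha(v')\text{ agree up to and including }\theta .
\end{equation}

\textbf{Step 2.} Let $v$ be any control and $u=\alpha(v)$. Let $G_s$ be $\Delta_s$ plus the costs paid by player II at time $s$, minus those paid by player I at time $s$.

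Suppose that impulses $\eta_1,\dots,\eta_m$ of player II, $m\ge1$, take effect at $s$. Then no impulse of player I does. Choose $i$ with $t_{i-1}<s\le t_i$, or $i=1$ if $s=0$. Replacing $w$ by $\varphi_i$ in the two terms of $\Delta_s$ makes an error of at most $2\omega(2\delta)$. So \eqref{K} gives
$$G_s\ge\sum_{l=1}^m\big[\chi(s,\eta_l)-(1-\eps)\chi(t_i,\eta_l)\big]-2\omega(2\delta)\ge m\big(\eps k-\omega(\delta)\big)-2\omega(2\delta)\ge0 .$$
At the remaining grid points after $t$, Step 1 gives $G_s\ge-\eps/q$. At all other times $G_s=0$. Lemma \ref{dynkin} with $\theta=T$ now yields
\begin{equation}\label{guarantee}
J(t,x,\alpha(v),v)=w(t,x)+\E\sum_sG_s+\eps\,\E g(X_T)\ge w(t,x)-\eps(1+B).
\end{equation}
This is the bound for $V^+$.

\textbf{Step 3.} Let $\beta$ be any strategy of player II. Start from the control $u^0$ without impulses and put $u^{p+1}=\alpha(\beta(u^p))$. By \eqref{delay} and induction, $u^p$ and $u^{p+1}$ agree up to and including the $p$-th grid point after $t$. Hence $u=u^q$ satisfies $u=\alpha(\beta(u))$. Taking $v=\beta(u)$ in \eqref{guarantee} gives the bound for $V^-$.

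For the upper scheme, exchange the players and use the left half of \eqref{between}. When impulses of player I take effect, player II is idle, and the estimate of Step 2 gives $G_s\le0$. At the remaining grid points $G_s\le\eps/q$. The rest is unchanged.
\end{proof}

\section{Hamilton--Jacobi--Bellman--Isaacs equation}

The following notion covers both the schemes and the viscosity solutions.

\begin{defi}
A uniformly bounded sequence $(w_j)$ of Borel functions on $[0,T]\times\R^n$ is an \emph{approximate solution} if for each $\gamma>0$ there is $C_\gamma>0$ such that, for all large $j$, the following hold for all $t\le s$ and all $x$:
\begin{itemize}
\item[(A1)] $\|w_j(T)-g\|\le\gamma$ and $\min(Mw_j,Nw_j)-\gamma\le w_j\le Nw_j+\gamma$;
\item[(A2)] if $w_j>Mw_j+\gamma$ at $(t,x)$, then $w_j(t,x)\le S_{t,s}[w_j(s)](x)+C_\gamma(s-t)^2$;
\item[(A3)] if $w_j<Nw_j-\gamma$ at $(t,x)$, then $w_j(t,x)\ge S_{t,s}[w_j(s)](x)-C_\gamma(s-t)^2$.
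\end{itemize}
\end{defi}

By boundedness, it is enough to check (A2) and (A3) when $s-t$ is below a threshold depending only on $\gamma$.

\begin{pro}\label{consistent}
Any sequence of lower or upper schemes with $\eps_j\to0$ and $\delta_j\to0$ is an approximate solution.
\end{pro}

\begin{proof}
We drop the index $j$. Each $w(t)$ is within $\omega(2\delta)$ of some $\varphi_i\in K_{t_i}$ with $|t-t_i|\le\delta$. Since $c'\le c$ and $\chi'\le\chi$, we get $Mw-3\omega(2\delta)\le w\le Nw+3\omega(2\delta)$. Also $\|w(T)-g\|\le\eps B$. This gives (A1).

Choose $r>0$ with $3\omega(3r)\le\gamma/2$, and take $j$ so large that $\delta\le r$ and $8\eps B\le\gamma$. Suppose that $w>Mw+\gamma$ at $(t,x)$ and $s-t\le r$. By Lemma \ref{reg}, $w>Mw+\gamma/2$ on $Q=[t,s]\times\{y:|y-x|\le r\}$. So for $(t',y)\in Q$ and $\xi\in\cU$,
$$w(t',y+\xi)-w(t',y)\le(1-\eps)\big(c(t',\xi)-\gamma/2\big)+2\eps B\le c'(t',\xi).$$
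By \eqref{between}, $\varphi_i(y)\le w(t_i,y)$ whenever $(t_i,y)\in Q$.

Apply Lemma \ref{dynkin} without impulses, with $\theta$ the first time at which $|X^{t,x}-x|=r$, capped at $s$. All the jumps are nonnegative, so
$$w(t,x)\le S_{t,s}[w(s)](x)+3B\,\mathbb P(\theta<s).$$
By \eqref{mom}, $\mathbb P(\theta<s)\le Cr^{-4}(s-t)^2$. This proves (A2), and (A3) is symmetric.
\end{proof}

\begin{pro}\label{visc}
A bounded uniformly continuous function $U$ is a viscosity solution of \eqref{HJBI} if and only if the constant sequence $(U)$ is an approximate solution.
\end{pro}

\begin{proof}
\textbf{Step 1.} Let $U$ be a viscosity solution. The points where $U$ is touched from above by a test function are dense, and $U\le NU$ there. The points where it is touched from below are dense, and $U\ge\min(MU,NU)$ there. Since $MU$ and $NU$ are uniformly continuous, (A1) follows.

Suppose that $U>MU+\gamma$ at $(t,x)$. There is $r>0$, depending only on $\gamma$, such that $U>MU$ on $Q=[t,s]\times\{y:|y-x|\le r\}$ when $s-t\le r$. Then $U$ is a subsolution of \eqref{lin} inside $Q$. By (L1),
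$$\tilde U(t',y)=S_{t',s}\big[U(s)+A|\cdot-x|^4\big](y),\qquad A=(2/r)^4\big(2\|U\|+T\|f\|\big),$$
is a solution of \eqref{lin}, and $\tilde U(s)\ge U(s)$. If $s-t$ is small in terms of $r$, then \eqref{mom} gives $\E|X^{t',y}_s-x|^4\ge(r/2)^4$ for $|y-x|=r$. So $\tilde U\ge\|U\|$ on the lateral boundary of $Q$. By (L2) and \eqref{mom},
$$U(t,x)\le\tilde U(t,x)\le S_{t,s}[U(s)](x)+AC(s-t)^2 .$$
This is (A2). Where $U<NU$, the function $U$ is a supersolution of \eqref{lin}, and (A3) follows with $-A$ in place of $A$.

\textbf{Step 2.} Conversely, (A1) gives $U(T)=g$ and $U\le NU$, and also $U\ge MU$ wherever $U<NU$. It remains to check that $U$ is a subsolution of \eqref{lin} where $U>MU$, and a supersolution where $U<NU$.

Let $U-\phi$ have a local maximum at $(t,x)$, with $t<T$ and $U>MU$ there. After adding a constant to $\phi$ and modifying it away from $(t,x)$, we may assume that $\phi$ has bounded derivatives and that $\phi\ge U$, with equality at $(t,x)$. Then (A2) and It\^o's formula give, for small $\gamma$,
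$$0\le\E\int_t^s(\partial_t\phi+\cL\phi+f)(r,X^{t,x}_r)\,dr+C_\gamma(s-t)^2 .$$
Divide by $s-t$ and let $s\downarrow t$. The supersolution inequality follows from (A3) in the same way.
\end{proof}

\section{Uniqueness of the solution and value of the game}

\begin{theo}\label{comp}
If $(U_j)$ and $(V_j)$ are approximate solutions, then $\|U_j-V_j\|\to0$.
\end{theo}

\begin{proof}
Let $\Lambda$ bound both sequences, and suppose that the conclusion fails. By symmetry, and after passing to a subsequence, there is $a>0$ such that
$$\Phi_j=U_j-V_j-a(T-t)\qquad\text{satisfies}\qquad m_j:=\sup\Phi_j\ge a .$$
For fixed $j$ and $t$, a \emph{$\gamma$-move} is a passage from $x$ to $y$ of one of two types, where we omit $t$:
\begin{align*}
\text{I:}&\quad y=x+\xi,&U_j(y)-U_j(x)&\ge c(\xi)-2\gamma,&V_j(y)-V_j(x)&\le c(\xi)+\gamma;\\
\text{II:}&\quad y=x+\eta,&U_j(y)-U_j(x)&\ge-\chi(\eta)-\gamma,&V_j(y)-V_j(x)&\le-\chi(\eta)+2\gamma .
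\end{align*}
A $\gamma$-move lowers $\Phi_j$ by at most $3\gamma$.

\textbf{Step 1.} \emph{For $\gamma\in(0,a/2)$ there is $e(\gamma)\in(0,a/2]$ such that, for large $j$, a $\gamma$-move is possible from every point where $\Phi_j>m_j-e(\gamma)$.}

If $V_j\ge NV_j-\gamma$ at $(t,x)$, a move of type II exists, by (A1) for $U_j$. Otherwise (A1) gives $V_j\ge MV_j-\gamma$ there, and a move of type I exists unless $U_j>MU_j+\gamma$. So if there is no move, (A2) applies to $U_j$ and (A3) to $V_j$. Subtracting them, we get
\begin{equation}\label{drift}
\Phi_j(t,x)\le\E\,\Phi_j(s,X^{t,x}_s)-a(s-t)+2C_\gamma(s-t)^2,\qquad t\le s\le T.
\end{equation}
Let $r=a/(4C_\gamma)$. If $t+r\le T$, the choice $s=t+r$ gives $\Phi_j(t,x)\le m_j-ar/2$. Otherwise $s=T$ gives $\Phi_j(t,x)\le\gamma\le m_j-a/2$. So $e(\gamma)=\frac a2\min(1,r)$ works.

\textbf{Step 2.} Let $\gamma_0=\min(a,k,\kappa)/6$ and let $L$ be any positive integer. Choose $\gamma_L,\gamma_{L-1},\dots,\gamma_1\in(0,\gamma_0)$, in this order, so that $3L\gamma_l<e(\gamma_i)$ whenever $l<i$. Fix a large $j$ and start from a point where $\Phi_j$ is close enough to $m_j$. Step 1 then allows a $\gamma_1$-move, followed by a $\gamma_2$-move, and so on. We obtain a chain of $L$ consecutive $\gamma_0$-moves, all at the same time $t$.

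\textbf{Step 3.} We bound the length of this chain. A move of type II lowers $V_j$ by at least $k/2$, so a run of consecutive such moves has length at most $4\Lambda/k$. The whole run is a translation by one element of $\cV$. By (A1) it therefore lowers $U_j$ by at most $\bar\chi(t)+\gamma_0$. By \eqref{kappa}, a move of type I and the run that follows it together raise $U_j$ by at least $\kappa-3\gamma_0\ge\kappa/2$. So there are at most $4\Lambda/\kappa$ moves of type I, and
$$L\le(1+4\Lambda/\kappa)(1+4\Lambda/k).$$
Since $L$ was arbitrary, this is a contradiction.
\end{proof}

\begin{theo}\label{main}
Assume {\rm(H1)--(H4)}, {\rm(H7)}, and either {\rm(H6)} or the weaker {\rm(H6$'$)}. Then, with or without {\rm(H5)}, $V^-=V^+$. This function is bounded and uniformly continuous on $[0,T]\times\R^n$, and it is the unique viscosity solution of \eqref{HJBI} in that class.
\end{theo}

\begin{proof}
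Choose $\eps_j\to0$ and $\delta_j\to0$ with $3\omega(2\delta_j)\le\eps_jk$. Let $w_j$ be the lower scheme for odd $j$ and the upper scheme for even $j$. By Proposition \ref{consistent}, Theorem \ref{comp} applies to any two subsequences. So $(w_j)$ is uniformly Cauchy. Its limit $V$ is bounded, and uniformly continuous by Lemma \ref{reg}. Proposition \ref{verif} gives $V\le V^\pm\le V$.

Properties (A1)--(A3) pass to the uniform limit, so $V$ is a viscosity solution by Proposition \ref{visc}. Uniqueness follows from Proposition \ref{visc} and Theorem \ref{comp}, applied to constant sequences.
\end{proof}

\section{Coefficients with linear growth}

\subsection{Growth orthogonal to the impulses}

Let $\pi$ be the orthogonal projection onto $(\cU\cup\cV)^\perp$. A \emph{slab} is a set $[0,T]\times\{|\pi x|\le R\}$. Impulses leave $\pi x$ unchanged, and so they preserve slabs.

\begin{cor}\label{slab}
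In the assumptions of Theorem \ref{main}, replace {\rm(H7)} by
$$|b(t,x)|+|\sigma(t,x)|\le C(1+|\pi x|).$$
Then $V^-=V^+$, and this function is the unique viscosity solution of \eqref{HJBI} that is bounded and is uniformly continuous on each slab.
\end{cor}

\begin{proof}
Multiply $b$ and $\sigma$ by $\min\{1,(R+1-|\pi x|)^+\}$. Theorem \ref{main} gives a value $V_R$ for the new game. For the same controls, the old and new states coincide until $|\pi X|$ reaches $R$, and the costs are equal. Since $\E\sup_s|\pi X_s|^2\le C(1+|\pi x|^2)$ uniformly in the controls,
$$|V^\pm-V_R|\le C(1+|\pi x|^2)/R^2 .$$
So $V^-=V^+$, and $V_R$, $MV_R$ and $NV_R$ converge uniformly on slabs. By the usual stability of viscosity solutions, the limit solves \eqref{HJBI}.

Now let $U,V$ be two solutions in the stated class. Estimate \eqref{mom} holds uniformly for starting points in a slab. So Step 1 of Proposition \ref{visc} gives (A1)--(A3) on each slab, with $C_\gamma$ depending on the slab. Put $\ell(t,x)=e^{\lambda(T-t)}(1+|\pi x|^2)$, with $\lambda$ so large that $\partial_t\ell+\cL\ell\le0$. Repeat the proof of Theorem \ref{comp} with $\Phi=U-V-a(T-t)-a\ell$, where $a$ is so small that $\sup\Phi\ge a$. Step 1 is used only on $\{\Phi>0\}$, which lies in one slab. Moves do not change $\ell$, and \eqref{drift} still holds because $\E\,\ell(s,X^{t,x}_s)\le\ell(t,x)$. We reach the same contradiction.
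\end{proof}

\subsection{A counterexample}

Let $T=1$, $n=2$, $x=(y,z)$ and $p(r)=\min\{1,\max(-r,0)\}$. Take
\begin{gather*}
\sigma=0,\qquad b=(0,-y^+),\qquad\cU=\cV=\R\times[0,\infty),\qquad c=2,\qquad\chi=1,\\
g(y,z)=p(y)\big(p(-z)-p(z)\big),\qquad f(y,z)=-p(y+1)\,p(z+1).
\end{gather*}
The idea is that player II can jump far to the right, let the drift carry him down almost instantly, and jump back. Two of his impulses thus undo one of player I, at the same total cost.

\begin{pro}\label{example}
These data satisfy {\rm(H1)--(H4)} and {\rm(H6)}. With or without {\rm(H5)}, at the point $P=(-2,-2)$ we have
$$V^-(0,P)\le-2<-1\le V^+(0,P).$$
Moreover, \eqref{HJBI} has two distinct bounded Lipschitz viscosity solutions.
\end{pro}

\begin{proof}
We have $Mg=-1\le g\le1-p(z)=Ng$, which is (H4). Assumptions (H1)--(H3) are clear, and (H6) holds with $h=1$. The functions $f$ and $g$ are constant along the flow of $b$. Let $D=\{y\le-1,\ z\le-1\}$. Then $g=-1$ on $D$, $f=0$ off $D$, and $-1=f(P)\le f\le0$. All response times below are chosen rational, smaller than $1$, and as Borel functions of the time they respond to.

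\textbf{Step 1: the upper value.} Put $\rho_0=0$. For each $l\ge0$ with $\rho_l<1$, player I inspects the state at a time in $(\rho_l,\rho_l+\eps2^{-l})$. If it is a point $(y,z)\in D$, he sends it to $(y,1)$, which raises $g$ by exactly $2$. Only an impulse of player II can bring the state into $D$, so the time spent there is at most $2\eps$. Since $g\le Ng$, the sum of $g(X)$ and the net payments to player I never decreases. Hence $J\ge-1-2\eps$.

\textbf{Step 2: the lower value.} When an impulse of player I takes effect at $\tau_m<1$, player II drops any pending plan and picks two times $r<r'$ in $(\tau_m,\tau_m+\eps2^{-m})$. At time $r$ he jumps so far to the right that $z\le-2$ at time $r'$. At time $r'$ he jumps to $P$. Before time $1$ he pays no more than player I does. The state equals $P$ outside a set of times of measure at most $\eps$, and $X_{1-}=P$. Impulses of player I at time $1$ gain nothing, because $Mg\le g$. Hence $J\le-2+\eps$.

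\textbf{Step 3: a first solution.} We use the following remark, obtained by differentiating a test function along the flow. If $U(s,X^{t,x}_s)+\int_t^sf$ is nondecreasing for $s$ near $t$, then $U$ satisfies the subsolution inequality for \eqref{lin} at $(t,x)$. If it is nonincreasing, $U$ satisfies the supersolution inequality.

So the function $(t,x)\mapsto g(x)$ is a supersolution of \eqref{lin} everywhere, and a subsolution off $D$. Since $Mg\le g\le Ng$, with $g=Mg$ on $D$, it solves \eqref{HJBI}.

\textbf{Step 4: a second solution.} Write $\tau=1-t$, and set
$$F=g+\tau f,\qquad\psi(t,z)=1+\min\{-\tau,F(t,-2,z)\}.$$
Then $\psi$ is nondecreasing in $t$ and in $z$, $-\tau\le\psi\le1-\tau$, and $\min(0,\psi)=-\tau p(z+1)$. Define
$$
U(t,y,z)=\begin{cases}\min\{F(t,y,z),\psi(t,z)\},&y\le0,\\[2pt]
-\max_{0\le r\le1}\,(\tau-r)^+\,p(z+1-ry),&y\ge0.\end{cases}
$$
The formulas agree at $y=0$, and $U$ is bounded and Lipschitz. Also $U\le\psi$, $U(1)=g$ and $U(0,P)=-2\ne g(P)$. From $-1-\tau\le U\le1-\tau$ we get $U\ge MU$.

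Next we show that $NU=\psi$. Since $F(t,y,z)\ge\min\{0,F(t,-2,z)\}$, we have $U\ge\psi-1$, and the monotonicity of $\psi$ in $z$ gives $NU\ge\psi$. The reverse inequality holds because $U(t,-2,z)\le F(t,-2,z)$ and $U(t,y,z)\to-\tau$ as $y\to+\infty$.

By the remark in Step 3, it remains to check that $U+\int f$ is nondecreasing along the flow, and locally constant where $U<\psi$.
\begin{itemize}
\item For $y\le0$ the state is at rest and $F+\int f$ is constant. On $D$ we have $F\le-1\le\psi$, so $U=F$. Off $D$ we have $f=0$, and $\psi$ is nondecreasing in time. Where $U<\psi$, we have $U=F$ locally.
\item For $y>0$ we have $f=0$, and along a trajectory $(y,z_s)$,
$$U(s,y,z_s)=-\max_{s\le s'\le1}(1-s')\,p(z_{s'}+1).$$
This is nondecreasing in $s$. If $U<\psi$ at time $s$, then either $U=0$ from then on, or $U<\min(0,\psi)$ and the maximum is not attained at $s'=s$. In both cases $U$ stays constant for a short time.
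\end{itemize}
So $U$ is a second solution of \eqref{HJBI}.
\end{proof}

\begin{rem}
The proof of \cite[Theorem 5]{EM} maximizes over a small closed cylinder and treats the maximum point as interior. Proposition \ref{example} shows that this step cannot be repaired under (H1)--(H6) alone. The example has $\cU=\cV$, so it meets both of the inclusions between the cones that appear in \cite{EM}.
\end{rem}

\end{document}
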